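# A RECOURSE CYCLE IS EITHER TINY OR HUGE: A GAP LAW FOR REFITTING ON PERSISTENT GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform that alternates between recommending description edits and refitting its classifier can keep some products editing forever. We ask how many, for a catalog of $n$ products on a bounded-degree graph with randomly perturbed candidate embeddings.

The answer has a gap. *(i)* Suppose the classifier has $q$ degrees of freedom and a slope bounded away from zero, and neighbors can shift a product's scores but cannot reorder its candidates. With high probability, every cycle then involves at most $q$ products or a constant fraction of the catalog. This holds at any fixed feedback strength, simultaneously for all costs, initial states, adoption schedules, and stable fitting rules. A quantitative version allows reordering. *(ii)* The bound $q$ is exact for ridge logistic regression, and the constant fraction has the optimal inverse-square dependence on the stability parameter. *(iii)* A recourse margin of order $1/n$ removes every small cycle. The gap is caused by persistence: when products restart from their original descriptions, every intermediate cycle size can occur.

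## 1 INTRODUCTION

Recourse tells a rejected entity how to obtain a favorable decision. When the entity belongs to the training data, following this advice changes the next fit. The new classifier may then reject the same entity again (König et al., 2025).

Consider the user–product process of Anonymous (2026). Each product has finitely many approved descriptions. A product scoring below a threshold adopts the cheapest description that reaches it, after which the platform refits on unchanged historical ratings. That work observes that finiteness forces every trajectory into a cycle, and all of its simulated trajectories stop by round three. Finiteness alone places no restriction on how many products take part in a cycle.

**Recourse with persistent descriptions.** In this process, a product keeps its description for as long as it remains eligible. To leave a description and later return, the product must therefore be rejected at two different descriptions. This motivates our question: *How many products can repeated refitting keep in motion forever?*

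A heuristic suggests the answer. If $r$ products cycle, a stable classifier moves by about $r/n$. Each of these products needs two candidates within that distance of the threshold. A typical classifier has only about $n(r/n)^2=r^2/n$ such products, far fewer than $r$ unless $r$ is comparable to $n$. A proof must also handle the dynamics selecting an atypical classifier, and neighbors moving a score by much more than $r/n$. We show that the first effect permits just $q$ exceptions and the second changes only constants.

**Our contributions.** **(I) A gap law.** Without a contraction assumption, we exclude all cycle sizes between the classifier's dimension and a constant fraction of the catalog. **(II) Guarantees of exact stopping.** A vanishing margin removes the small cycles. When feedback is weak and passes only through the classifier, the unmodified process stops in $O(\log n)$ rounds. **(III) Matching constructions.** We establish sharpness at both ends of the gap and show that persistence is necessary.

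## 2 Persistent Recourse: Framework and Instances

We state general assumptions and then verify them for the user–product model.

Each of $n$ editable products has $K\ge2$ candidate descriptions, with embeddings $x_{ik}$ in the unit ball of $\mathbb R^d$. A state $s\in[K]^n$ lists the displayed descriptions. A fitting rule maps $s$ to a classifier $w(s)$, and we write $w_t=w(s_t)$. The classifier and the other products' descriptions determine which candidates of a product are eligible.

A *trajectory* is any sequence of states obeying the **persistence rule**: if $s_{i,t+1}\ne s_{i,t}$, then at $(w_t,s_t)$ the old description is ineligible and the new one is eligible. This covers arbitrary costs, tie-breaking, and partial adoption. Let $\mathcal C_i$ contain the descriptions that product $i$ displays infinitely often. The *cycle size* is

$$E\coloneqq\sum_{i=1}^n(|\mathcal C_i|-1).\tag{1}$$

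Between $E/(K-1)$ and $E$ products edit forever. The trajectory stops exactly when $E=0$.

Before drawing the embeddings, fix a parameter set $\mathcal W$, an undirected product graph of maximum degree $\Delta$, a *merit* $f_i(x;w)$, and a *hurdle* $\theta_i(w,s)$. The hurdle is a function of $w$ and the embeddings displayed by the neighbors of $i$.

**(A1) Eligibility.** For $w\in\mathcal W$, eligible candidates satisfy $f_i\ge\theta_i-\eta$ and ineligible candidates satisfy $f_i<\theta_i+\eta$. Both functions are $L$-Lipschitz on $\mathcal W$.

**(A2) Dimension.** For a positive integer $q$ and every $\rho>0$, the set $\mathcal W$ contains a $\rho$-net of size at most $(1+D/\rho)^q$.

**(A3) Perturbation.** The embeddings are independent. For each $w\in\mathcal W$, every $f_i(x_{ik};w)$ has density at most $\phi$.

When $\eta=0$, neighbors may move the hurdle arbitrarily far, but they cannot reorder a product's candidates. Assumption (A3) allows adversarially placed candidates followed by independent noise.

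A fitting rule is *$\beta$-stable* if $\|w(s)-w(s')\|\le\beta r/n$ whenever $s$ and $s'$ differ in $r$ coordinates. A trajectory is *regular* if $w_t\in\mathcal W$ from some round onward. Define

$$\gamma\coloneqq32KL\phi\beta,\qquad\Lambda\coloneqq K^\Delta2^{K(\Delta+1)},\qquad c\coloneqq\frac1{e^2\gamma(1+\Lambda\gamma)}.\tag{2}$$

The number $\gamma$ measures feedback strength. Asymptotic notation treats $K,\Delta,L,D,q,\phi,\beta$ as constants.

### 2.1 The user–product model

Anonymous (2026) declares candidate $k$ eligible when its mean prediction over a fixed audience $A_i$ reaches $\tau\in(0,1)$:

$$\frac1{|A_i|}\sum_{u\in A_i}\sigma(\psi_{ui}^\top v)\ge\tau,\qquad\psi_{ui}^\top v=\alpha_{ui}(v)^\top x_{ik}+b_{ui}(v,s).\tag{3}$$

Here $\sigma$ is the sigmoid. The coefficients $v\in\mathbb R^p$ minimize mean logistic loss on $m$ training pairs plus $\lambda\|v\|^2/2$. In that paper's raw, propagated, and combined representations, $\psi_{ui}$ is a fixed affine function of the embeddings. It involves only product $i$, products sharing a rater with $i$, and products rated by $u$. Affineness gives the second expression in Equation (3), where $b_{ui}$ does not involve product $i$'s embedding.

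Let $\bar\alpha_i$ be the audience mean of $\alpha_{ui}$, let $W=\sqrt{2\log2/\lambda}$, and let $\omega$ be the volume of the unit ball in $\mathbb R^{d-1}$.

**Proposition 1** (Verification of the assumptions)**.** *Suppose that $B$ bounds the rating-graph degrees, the audience sizes, and the number of audiences containing any user. Suppose $\|\psi_{ui}\|\le R$ for all embeddings in the unit ball, and the embeddings are independent with densities at most $\phi_0$. For $\kappa>0$, set*

$$\mathcal W=\{v:\ \|v\|\le W,\ \|\bar\alpha_i(v)\|\ge\kappa,\ \|\alpha_{ui}(v)-\bar\alpha_i(v)\|\le\eta\ \text{ for all }i,\ u\in A_i\}.$$

*Then (A1)–(A3) hold with $q=p$, $L=R$, $\Delta\le3B^2$, and $\phi=\phi_0\omega/\kappa$. For any training labels, ridge refitting is $\beta$-stable for every $\beta\ge2RB^3n/(\lambda m)$.*

Appendix A contains the proof and verifies the variants in Table 1. The *plain readout* uses $\psi_{ui}=(x_i,1)$. Common slopes arise, for example, with single-user audiences or when the design omits user–product interaction terms.

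Table 1: Instances of the framework. Each requires a slope bounded away from zero.

| Instance | $\Delta$ | $\eta$ | $q$ |
|---|---|---|---|
| Equation (3) in general | $\le3B^2$ | spread of slopes within an audience | $p$ |
| Common slopes, or averaged logits | $\le3B^2$ | $0$ | $p$ |
| Raw features with frozen user histories | $0$ | $0$ | $p$ |
| Plain readout | $0$ | $0$ | $d$ |

## 3 ANALYSIS

We begin with the gap law. We then extend it to finite windows and to $\eta>0$, and close with two conditions for exact stopping.

### 3.1 Intermediate cycle sizes do not occur

**Theorem 1** (Gap law)**.** *Assume (A1)–(A3) with $\eta=0$. With probability $1-O(1/n)$ over the embeddings, every regular trajectory of every $\beta$-stable fitting rule satisfies*

$$E\le q\qquad\text{or}\qquad E>cn.\tag{4}$$

Appendix B contains the proof.

**Implications.** *(i)* The exceptional event depends only on the embeddings. The fitting rule, costs, initial state, and adoption schedule may all be chosen afterward. *(ii)* The small branch depends only on $q$. Stronger feedback, more candidates, and more neighbors reduce $c$ but leave this bound unchanged. *(iii)* For a deterministic state update, a small cycle has period at most $\prod_i|\mathcal C_i|\le2^q$, however large the catalog. Finiteness alone gives $K^n$. *(iv)* If $\gamma$ is small enough that $c\ge K-1$, the large branch is empty. *(v)* Under a fixed classifier in $\mathcal W$, each edit strictly increases the product's merit, so $E=0$. All cycles in this setting are therefore caused by refitting.

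### 3.2 Returning to a description is quadratically rare

**Theorem 2** (Finite windows and heterogeneous audiences)**.** *Assume (A1)–(A3). There is a constant $C$, independent of $n$ and $\eta$, such that the following holds with probability $1-O(1/n)$ for every trajectory of every $\beta$-stable rule. If $N$ products edit during a window whose fits lie in $\mathcal W$, then at most*

$$C\left(N^2/n+\eta^2n+\log n\right)\tag{5}$$

*of them leave a description and return to it within that window. Consequently, on a regular trajectory, the number of products that edit forever is at most $2C(\eta^2n+\log n)$ or at least $n/(2C)$.*

By Proposition 1, this result covers all three representations with the score in Equation (3). A gap remains whenever $\eta$ is below a constant.

### 3.3 When recourse stops exactly

**Corollary 1** (A vanishing margin)**.** *In Theorem 1, require every newly adopted description to satisfy $f_i\ge\theta_i+2L\beta q/n$. On the same event, every regular trajectory stops or has $E>cn$.*

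A direct stability argument needs the constant margin $2L\beta c$ to exclude these cycles. With the gap law, the margin only has to absorb the influence of $q$ products.

**Theorem 3** (Logarithmic stopping time without a margin)**.** *Assume (A1)–(A3) with $\eta=0$, $\Delta=0$, and $\gamma\le1/2$. Fix the initial state, costs, and tie-breaking in advance. In each round, let every ineligible product adopt its cheapest eligible candidate, if it has one. Suppose the fit is a predetermined function of the displayed embeddings, takes values in $\mathcal W$, and changes by at most $\beta/n$ when one embedding is replaced by any point of the unit ball. Then, with probability $1-O(n^{-2/3})$, the process reaches an absorbing state within $O(\log n)$ rounds.*

Appendix C contains the proof. For ridge refitting with the other constants fixed, $\gamma\le1/2$ holds when $n/m$ is small, that is, when editable products account for a small share of the training data.

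## 4 SHARPNESS AND NECESSITY

We now examine whether the endpoints in Equation (4) can be improved and which assumptions create the gap.

### 4.1 Both endpoints are sharp

Write $x^{(j)}$ for coordinate $j$ of $x$, and $\mathbf e_1$ for the first basis vector.

**Theorem 4** (Matching cycles)**.** *Let $d\ge2$ and $K=2$, and draw all candidates independently and uniformly from the unit ball.*

*(i) Use the plain readout with $\tau=1/2$ and any $\lambda>0$. There are constants $\kappa,m_0,p_0>0$ such that, for all large $n$, the following holds with probability at least $p_0$. For some assignment of $m_0$ binary ratings to each product and some initial state, exact ridge refitting with full adoption has a regular trajectory with $E=d$.*

*(ii) Let eligibility be $x^{(d)}+wx^{(1)}\ge0$ with $w\in[-1,1]$, and fix $\beta\ge20$. With probability tending to one, some $\beta$-stable rule has a trajectory with $40n/\beta^2\le E\le100n/\beta^2$.*

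Appendix D contains the proof. Thus, for logistic regression with $d$ features, cycles of size $d$ exist with probability bounded away from zero, while regular cycles of size $d+1$ exist with probability $O(1/n)$. Part (ii) matches the order $c\asymp\beta^{-2}$ in Equation (2).

### 4.2 Three examples

**Ridge refitting can sustain a large cycle.** Use the plain readout with all labels zero and candidates $\pm\mathbf e_1/2$. If every product displays the same $z=(x,1)$, the first-order condition gives $v=-az$ for some $a>0$. The displayed candidate has logit $-5a/4$ and the other has logit $-3a/4$. With $\tau=\sigma(-a)$, all products switch in every round. By strong convexity, these strict inequalities survive sufficiently small perturbations, uniformly in $n$.

**Without persistence, the gap disappears.** Let $d=1$ and let eligibility be $x\ge w$. Draw original descriptions uniformly from $[-1,0]$ and alternatives uniformly from $[0,1]$. Suppose each product reverts to its original whenever that is eligible, and otherwise shows its alternative.

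Fix any $1\le r<n$ and sort the originals. By the pigeonhole principle, some $j$ satisfies $x_{(j+r)}-x_{(j)}\le4r/n$. Set $w=x_{(j+r)}$ when at most $j-1$ alternatives are displayed, set $w=x_{(j)}$ when at least $j+r-1$ are displayed, and interpolate linearly. This rule is $4$-stable and has a two-round cycle involving exactly $r$ products.

**Some restriction on reordering is necessary.** Give two products scalar candidates near $\pm1$, and let $t$ be the sum of their displayed embeddings. In Equation (3), give the first product the audience logits $(t-1,-t-1,2)$ and the second their negatives. The first score is about $0.553$ when the signs agree and $0.473$ otherwise, and the two scores sum to one. With $\tau=1/2$, the products take turns editing forever, even under a fixed classifier. Disjoint copies give every even cycle size.

## 5 Related Work

**Convergence and oscillation of retraining.** Perdomo et al. (2020) and Brown et al. (2022) prove convergence under contraction conditions for stateless and stateful populations. Slightly beyond the contraction threshold, finding a stable point is PPAD-hard (Anagnostides et al., 2026), although stable mixtures of models remain attainable (Farina & Perdomo, 2026). Jagadeesan et al. (2021) exhibit oscillation under exact best responses and recover stable points by adding noise to the responses. We keep responses exact, perturb only the instance, and constrain the cycles that remain when convergence fails.

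**Recourse over time.** The closest work is Anonymous (2026), from which we take the process and the observation that it eventually cycles. Fonseca et al. (2023) simulate repeated recourse under competition, and Yang & Zhu (2026) characterize the fixed points of a competitive recourse loop. Avasarala et al. (2026) apply sensitivity-based convergence analysis to causal recourse. König et al. (2025) study validity after refitting, and Upadhyay et al. (2021) protect recommendations against bounded model changes. We know of no earlier result excluding an interval of cycle sizes.

**Sources of the techniques.** The perturbation model follows Spielman & Teng (2004). Counting perturbed points near a hyperplane is standard in smoothed analysis (Arthur & Vassilvitskii, 2009). The quadratic count parallels the response of independent hysteretic elements to a small external oscillation (Preisach, 1935). Here the elements interact and generate the oscillation themselves. We also use the stability argument of Bousquet & Elisseeff (2002) and rounding in the style of Beck & Fiala (1981). Margins that prevent endless switching appear in adaptive control (Morse et al., 1992).

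## 6 Conclusion

Persistent descriptions make small recourse cycles hard to sustain. Under the stated assumptions, endless editing involves either no more products than the classifier has degrees of freedom, or a constant fraction of the catalog.

**Recommended evaluations.** Studies of repeated recourse should count returns to earlier descriptions separately from first edits. When $\eta$ is small, Theorem 2 shows that these counts have different scales.

**Limitations.** The constant $\Lambda$ is exponential in $K(\Delta+1)$, and the results concern catalogs much larger than $q$. They give no numerical guarantee for the 124-product cohort of Anonymous (2026). We have not shown that the term $\eta^2n$ is sharp or extended Theorem 3 to $\Delta>0$. The constructions in Theorem 4 choose labels or rules after seeing the embeddings, as Theorem 1 permits, and part (ii) uses a general stable rule rather than ridge regression.

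## 7 AI Use Statement

An AI system derived these results and wrote the text. No experiments were run, and the proofs have not been machine-checked.

## A Proof of Proposition 1

**Step 1: Define the merit and hurdle.** Set $f_i(x;v)=\bar\alpha_i(v)^\top x$. Let $\theta_i(v,s)$ be the unique solution of

$$\frac1{|A_i|}\sum_{u\in A_i}\sigma(\theta+b_{ui}(v,s))=\tau.$$

Since $|\alpha_{ui}^\top x-f_i|\le\eta$, monotonicity of $\sigma$ gives both implications in (A1).

Regard $\psi_{ui}$ as a function of product $i$'s embedding. Then $b_{ui}=\psi_{ui}(0)^\top v$ and $\alpha_{ui}^\top x=(\psi_{ui}(x)-\psi_{ui}(-x))^\top v/2$. Both are $R$-Lipschitz in $v$. By monotonicity, $\theta_i$ changes by at most the largest change in any $b_{ui}$. Hence $L=R$.

Join two products if they share a rater or if an audience member of either has rated the other. This graph has degree at most $3B^2$.

**Step 2: Bound dimension and density.** A maximal $\rho$-separated subset of $\mathcal W$ has at most $(1+2W/\rho)^p$ points. Restricting $f_i(x;v)$ to an interval of length $\ell$ confines $x$ to a slab of width at most $\ell/\kappa$. Its probability is at most $\phi_0\omega\ell/\kappa$.

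**Step 3: Bound the change in the fit.** A training pair $(u,j)$ depends on product $i$ only if $j=i$ or $j$ shares a rater with $i$. There are at most $B^3$ such pairs, and each loss gradient has norm at most $R$. Replacing one embedding therefore changes the objective's gradient by at most $2RB^3/m$. By $\lambda$-strong convexity, the minimizer moves by at most $2RB^3/(\lambda m)$. Comparison with $v=0$ also shows that every fit has norm at most $W$. □

**The variants in Table 1.** Common slopes give $\eta=0$ directly. If the score averages logits, use the same merit and take $\theta_i$ to be $\sigma^{-1}(\tau)$ minus the audience mean of $b_{ui}$.

With raw features and frozen histories, the score involves no other product. Take the score itself as the merit and set $\theta_i=\tau$. Let $\mathcal W$ contain those $v$ with $\|v\|\le W$ for which each audience's slopes have inner product at least $\kappa$ with a common unit vector. The score's derivative in that direction is at least $\kappa\sigma'(RW)$. Integrating along it gives $\phi=\phi_0\omega/(\kappa\sigma'(RW))$.

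For the plain readout $v=(a,b)$, set

$$w=\frac{(a,\ b-\sigma^{-1}(\tau))}{\max(\|a\|,\kappa)},\qquad f_i(x;w)=w^\top(x,1),\qquad\theta_i=0.$$

This normalization is Lipschitz on $\|v\|\le W$, so it preserves stability up to a constant. Take $\mathcal W$ to be the unit sphere of $\mathbb R^d$ times a sufficiently large bounded interval. Then $q=d$ and $\phi=\phi_0\omega$, and a fit lies in $\mathcal W$ exactly when $\|a\|\ge\kappa$.

## B Proofs for the Gap Law

For $w\in\mathcal W$ and $\delta>0$, define

$$Z_i(w,\delta)\coloneqq\max_s\Big(\#\{k:|f_i(x_{ik};w)-\theta_i(w,s)|\le\delta\}-1\Big)_+,\qquad Z\coloneqq\sum_iZ_i.$$

These variables depend on the embeddings but not on a trajectory. For each integer $r\ge1$, fix a $(\beta r/n)$-net $\mathcal N_r\subseteq\mathcal W$ as in (A2). Its size is $O(n^q)$, uniformly in $r$.

### B.1 Two lemmas

**Lemma 1** (Returning products lie near a hurdle)**.** *Suppose the fits during a window lie in $\mathcal W$ and within distance $\rho$ of $w\in\mathcal W$. Suppose product $i$ edits during the window and has the same description at both ends. Then there is a state $s$ such that every description $k$ it displays in the window satisfies*

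$$|f_i(x_{ik};w)-\theta_i(w,s)|\le2K(\eta+2L\rho).$$

*Proof.* Write $f_k=f_i(x_{ik};w)$ and $\zeta=\eta+2L\rho$. By persistence and (A1), an edit $k\to l$ at round $t$ gives

$$f_k\le\theta_i(w,s_t)+\zeta,\qquad f_l\ge\theta_i(w,s_t)-\zeta.\tag{6}$$

Thus $f_l\ge f_k-2\zeta$, whatever the neighbors display. The edits form a closed walk, so any displayed description can reach any other along at most $K-1$ of its edges. Their merits therefore differ by at most $2(K-1)\zeta$. Combining this with Equation (6) for one fixed edit places all of them within $(2K-1)\zeta$ of that edit's hurdle. □

**Lemma 2** (Counting candidates near a hurdle)**.** *Fix $w\in\mathcal W$, $\delta>0$, and an integer $r\ge1$. With $\xi=4\phi\delta$,*

$$\Pr[Z(w,\delta)\ge r]\le\big[e\xi(1+\Lambda n\xi/r)\big]^r.$$

*Proof.* **Step 1: Extract a witness.** If $Z\ge r$, choose integers $0\le r_i\le Z_i$ summing to $r$, and let $S=\{i:r_i\ge1\}$. For each $i\in S$, select $r_i+1$ candidates whose merits are within $\delta$ of a common hurdle. Choose a maximal independent subset $I$ of $S$, of size $j\in[1,r]$.

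Every member of $S$ lies in $I$ or is adjacent to it. Given $I$, there are therefore at most $2^{K(\Delta+1)j}$ choices for the selected product–candidate pairs.

**Step 2: Bound the probability of one witness.** For $i\in S\setminus I$, all selected merits lie within $2\delta$ of the first. This event has probability at most $\xi^{r_i}$ and involves only product $i$. These events are independent.

Now condition on all embeddings of products outside $I$. Since $I$ is independent in the graph, each $i\in I$ has at most $K^\Delta$ possible hurdles, all determined by the conditioning. Its selected merits lie within $\delta$ of one of them with probability at most $K^\Delta\xi^{r_i+1}$, independently across $I$. The witness thus has probability at most $K^{\Delta j}\xi^{r+j}$.

**Step 3: Sum over witnesses.** Since $\binom nj\le n^j/j!\le e^r(n/r)^j$,

$$\Pr[Z\ge r]\le\sum_{j=1}^r\binom nj\Lambda^j\xi^{r+j}\le(e\xi)^r\sum_{j=1}^r(\Lambda n\xi/r)^j\le\big[e\xi(1+\Lambda n\xi/r)\big]^r.\qquad\square$$

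### B.2 Proof of Theorem 1

**Step 1: Reduce a cycle to a static event.** Consider a regular trajectory with $E=r\ge1$. Its states eventually lie in $\prod_i\mathcal C_i$, and any two such states differ in at most $r$ coordinates. By stability, all late fits lie within $2\beta r/n$ of one point $w\in\mathcal N_r$.

Each product with $|\mathcal C_i|\ge2$ has a late window in which it visits all of $\mathcal C_i$ and returns to its starting description. Lemma 1 gives

$$Z(w,\,8KL\beta r/n)\ge r.\tag{7}$$

**Step 2: Take a union bound.** In Lemma 2, this width corresponds to $\xi=\gamma r/n$. For fixed $w$ and $q<r\le cn$, Equation (7) therefore has probability at most

$$\left(\frac r{ecn}\right)^r\le e^{-r}\left(\frac r{cn}\right)^{q+1}.$$

Summing over these $r$ and over $w\in\mathcal N_r$ gives

$$O(n^q)\,(cn)^{-q-1}\sum_{r\ge1}r^{q+1}e^{-r}=O(1/n).\qquad\square$$

### B.3 Proof of Theorem 2

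If $N\ge1$ products edit during a window, its fits lie within $2\beta N/n$ of some $w\in\mathcal N_N$. By Lemma 1, the number of returning products is at most $Z(w,\delta_N)$, where

$$\delta_N=2K\eta+8KL\beta N/n,\qquad\xi_N=4\phi\delta_N=8K\phi\eta+\gamma N/n.$$

If $\xi_N>1/(2e^2)$, this number is trivially at most $n\le4e^4n\xi_N^2$. Otherwise, set

$$r_N=\lceil2e^2\Lambda n\xi_N^2+(q+2)\log n\rceil.$$

Lemma 2 gives $\Pr[Z(w,\delta_N)\ge r_N]\le e^{-r_N}\le n^{-q-2}$. A union bound over $N\le n$ and $w\in\mathcal N_N$ proves Equation (5).

Finally, if $N$ products edit forever, choose a late window in which exactly these products edit and all of them return. Then $N\le C(N^2/n+\eta^2n+\log n)$. For $N<n/(2C)$, this implies $N\le2C(\eta^2n+\log n)$. □

### B.4 Proof of Corollary 1

Suppose $1\le E\le q$, and let $w$ be a late fit. All later fits lie within $\beta q/n$ of $w$. Each edit raises the merit under the current fit by strictly more than $2L\beta q/n$, so it strictly raises the merit under $w$. No product can then return to a description, contradicting $E\ge1$. Theorem 1 completes the proof. □

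## C Proof of Theorem 3

Set $M=(q+2)\log n$ and $T=\lceil\log_4n\rceil$, and let $n$ be large.

**Step 1: Bound changes in eligibility.** Let $\mathcal F(w,r)$ contain the products whose set of eligible candidates at $w$ differs from that at some $w'\in\mathcal W$ with $\|w-w'\|\le\beta r/n$. We claim that, with probability $1-O(1/n)$,

$$|\mathcal F(w,r)|\le r/4+M\qquad\text{for all }w\in\mathcal W,\ r\in\{0,\dots,n\}.\tag{8}$$

The case $r=0$ is immediate. Otherwise, choose $\bar w\in\mathcal N_r$ within $\beta r/n$ of $w$. Every product in $\mathcal F(w,r)$ has a candidate whose merit at $\bar w$ is within $4L\beta r/n$ of its hurdle.

For fixed $\bar w$, these events are independent across products, and each has probability at most $\gamma r/(4n)\le r/(8n)$. Their count $Y$ satisfies $\mathbb Ee^Y\le e^{(e-1)r/8}\le e^{r/4}$. Hence $\Pr[Y>r/4+M]\le n^{-q-2}$, and a union bound proves the claim. We now work on the event in Equation (8).

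**Step 2: Confine the late trajectory.** Let $N_t$ count the edits from $s_t$ to $s_{t+1}$. After round $t$, each product displays a description eligible under $w_t$ or has no such candidate. It can edit in the next round only if its eligible set changes. Thus $N_{t+1}\le N_t/4+M$, which gives $N_T\le1+4M/3\le2M$.

Let $U_t$ count the products that edit during rounds $T,\dots,t$. The fits $w_T,\dots,w_{t+1}$ lie within $\beta U_t/n$ of $w_T$. A product that is idle in round $T$ but edits by round $t+1$ therefore belongs to $\mathcal F(w_T,U_t)$. Hence $U_{t+1}\le2M+U_t/4+M$, and induction gives $U_t\le4M$ for all $t\ge T$.

If no product leaves a description and returns to it from round $T$ onward, at most $4M(K-1)$ edits remain. A round without edits is absorbing, so the process then stops in $O(\log n)$ rounds.

**Step 3: Remove the influence of one product.** Rerun the process with all candidates of product $i$ replaced by the origin, and call its fits $w_t^{(i)}$. These fits are independent of product $i$'s true candidates.

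Let $V_t$ count product $i$ together with the products whose descriptions have differed between the two runs by round $t$. Then $\|w_t-w_t^{(i)}\|\le\beta V_t/n$. A new disagreement requires different eligible sets, so Equation (8) gives $V_{t+1}\le5V_t/4+M$. Since $V_0=1$ and $\log_4(5/4)<1/6$,

$$V_T\le(5/4)^T(1+4M)=O(n^{1/6}).$$

**Step 4: Exclude returns.** Suppose product $i$ returns from round $T$ onward. By Step 2 and Lemma 1, two of its merits at $w_T$ lie within $O(M/n)$ of its hurdle. By Step 3, the same holds at $w_T^{(i)}$ with distance $O(n^{-5/6})$.

By independence and (A3), this last event has unconditional probability $O(n^{-5/3})$. Summing over products and adding the failure probability of Equation (8) gives $O(n^{-2/3})$. □

## D Proof of Theorem 4

### D.1 A ridge cycle with exactly $d$ products

Write $z=(x,1)$. Fix a small $\epsilon>0$, depending only on $d$ and $\lambda$, and set $\kappa=\epsilon$ and $m_0=\lceil1/\epsilon\rceil$. Here $o(1)$ denotes a quantity made arbitrarily small by taking $\epsilon$ small and then $n$ large. Constants in $O(\cdot)$ may depend on $\epsilon$.

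**Step 1: Find $d$ products near one hyperplane.** Let $\mathcal G=n^{-1}\mathbb Z^d\cap[-\epsilon/(2d),\epsilon/(2d)]^d$. For $h\in\mathcal G$, define $\nu_h$ by

$$\nu_h^\top z=x^{(d)}+\sum_{j<d}h_jx^{(j)}+h_d.$$

Call product $i$ *$h$-good* if $\|x_{i1}+\mathbf e_1/2\|_\infty\le\epsilon$, $\|x_{i2}-\mathbf e_1/2\|_\infty\le\epsilon$, and both candidates satisfy $|\nu_h^\top z|\le1/(5n)$. Integrating over $x^{(d)}$ shows that this has probability $\Theta(n^{-2})$, uniformly in $h$. Let $Y$ count the pairs $(h,S)$ in which $S$ is a set of $d$ products that are all $h$-good. Then $\mathbb EY=\Theta(n^d\cdot n^d\cdot n^{-2d})=\Theta(1)$.

Suppose $\|h-h'\|_\infty=r/n$ with $r\ge1$. A point in both slabs satisfies $|(\nu_h-\nu_{h'})^\top z|\le2/(5n)$. If $|h_j-h'_j|\ge r/(2dn)$ for some $j<d$, this confines $x^{(j)}$ to an interval of length $O(1/r)$, given the other coordinates with index below $d$. If there is no such $j$, then $|h_d-h_d'|=r/n$ and the inequality is impossible in the unit ball. The slabs therefore intersect in volume $O(1/(nr))$.

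It follows that a product is good for both $h$ and $h'$ with probability $O(n^{-2}(1+r)^{-2})$, including when $r=0$. Grouping pairs of sets by their overlap $j$ gives

$$\mathbb EY^2=O\Big(\sum_{j=0}^dn^{j-d}\sum_{r=0}^n(1+r)^{d-1-2j}\Big)=O(1).$$

Indeed, the inner sum is $O(n^d)$ for $j=0$, and at most $(1+n)^{d-j}\sum_r(1+r)^{-1-j}$ for $j\ge1$. Hence $\Pr[Y>0]\ge(\mathbb EY)^2/\mathbb EY^2$ is bounded away from zero. On this event, select such a pair $(h,S)$.

**Step 2: Place the other products.** Each $i\notin S$ displays the candidate with larger $\nu_h^\top z$, which we call $z_i$. Let $s^-$ and $s^+$ be the resulting states in which all members of $S$ display their first and second candidates, respectively.

Let $\Sigma(h)$ be the second-moment matrix of $z$ for the better of two uniform candidates under $\nu_h$. It is continuous in $h$. The matrix $\Sigma(0)$ is positive definite, and reflection of the first coordinate shows that $\mathbf e_1$ is an eigenvector. Hoeffding's inequality and a union bound over $\mathcal G$ apply to the sums over all $n$ products. Removing $d$ terms is negligible, so outside an event of probability $O(1/n)$,

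$$\widehat\Sigma\coloneqq\frac1n\sum_{i\notin S}z_iz_i^\top=\Sigma(0)+o(1).$$

**Step 3: Choose the ratings.** Let $y_i$ be product $i$'s fraction of favorable ratings. The training objective has gradient

$$\nabla\mathcal L_s(v)=\frac1n\sum_i\big(\sigma(v^\top z_{i,s_i})-y_i\big)z_{i,s_i}+\lambda v.$$

Set $v_*=2\epsilon\nu_h$ and $y_i=0$ for $i\in S$. For $i\notin S$, provisionally set

$$y_i=\sigma(v_*^\top z_i)+z_i^\top\widehat\Sigma^{-1}a,\qquad a=\lambda v_*+\frac1{2n}\sum_{l\in S}\sum_{k=1}^2\sigma(v_*^\top z_{lk})z_{lk}.$$

These values equal $1/2+o(1)$, so they lie in $[0,1]$. Substitution gives $\nabla\mathcal L_{s^+}(v_*)+\nabla\mathcal L_{s^-}(v_*)=0$.

Consider the polytope of vectors that preserve $\sum_{i\notin S}y_iz_i$ and keep each $y_i$ between its two adjacent multiples of $1/m_0$. It has $d+1$ equality constraints, so at a vertex all but at most $d+1$ coordinates are multiples of $1/m_0$. Rounding the remaining coordinates changes the sum by at most $\sqrt2(d+1)/m_0=o(1)$. We use these rounded ratings.

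For $i\in S$, we have $z_{i2}-z_{i1}=\mathbf e_1+o(1)$, and both predictions under $v_*$ are $1/2+o(1)$. The sum and difference of the two gradients therefore give

$$n\nabla\mathcal L_{s^\pm}(v_*)=\pm\tfrac d4\mathbf e_1+o(1).\tag{9}$$

**Step 4: Verify that the members of $S$ alternate.** By strong convexity, both fits lie within $O(1/n)$ of $v_*$. Their slopes thus have norm at least $\kappa$. On the segments joining them to $v_*$, the Hessians equal $\Sigma(0)/4+\lambda I+o(1)$. Integrating the Hessian and using Equation (9) gives

$$n\big(v(s^\pm)-v_*\big)=\mp\chi\mathbf e_1+o(1),\qquad\chi=\frac d{\Sigma(0)_{11}+4\lambda}>0.$$

Candidates of products in $S$ satisfy $n|v_*^\top z|\le2\epsilon/5$. In either state, their displayed candidates therefore have logit $(-\chi/2+o(1))/n$, and their alternatives have logit $(\chi/2+o(1))/n$. All $d$ products switch.

**Step 5: Verify that no other product moves.** A product outside $S$ displays its better candidate under $v_*$. It can edit under a fit within $O(1/n)$ of $v_*$ only if both its candidates satisfy $|\nu_h^\top z|=O(1/n)$. Together with $S$, this would give $d+1$ such products for one $h\in\mathcal G$. That event has probability $O(n^d\cdot n^{d+1}\cdot n^{-2(d+1)})=O(1/n)$.

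With probability bounded away from zero, the process therefore alternates between $s^-$ and $s^+$, and $E=d$. □

### D.2 A cycle of size $\Theta(n/\beta^2)$

Assumptions (A1)–(A3) hold with $q=L=1$, $\eta=\Delta=0$, and $\phi$ depending only on $d$. Set $\rho=20/\beta\le1$.

**Step 1: Select the cycling products.** Let $V_+$ contain the points eligible at $w=\rho$ but not at $w=-\rho$, and define $V_-$ symmetrically. By rotational symmetry, each has probability $\arctan(\rho)/\pi$. Let $S$ contain the products with one candidate in each region. Membership has probability

$$2(\arctan(\rho)/\pi)^2\in[\rho^2/8,\ 2\rho^2/\pi^2].$$

With probability tending to one, $\rho^2n/10\le|S|\le\rho^2n/4$.

**Step 2: Define the rule and initial state.** Let $J(s)$ count the members of $S$ that display their candidate in $V_+$, and set $w(s)=\rho(1-2J(s)/|S|)$. One edit changes $w$ by at most $2\rho/|S|\le\beta/n$, so the rule is $\beta$-stable.

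A product can be moved from each of its two descriptions by the classifiers $\pm\rho$ only if it belongs to $S$. Start every other product at a description from which neither classifier moves it, and start all of $S$ in $V_-$. Under full adoption, the classifier alternates between $\rho$ and $-\rho$, and exactly the members of $S$ switch in every round. Thus $E=|S|\in[40n/\beta^2,\,100n/\beta^2]$. □
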